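# Emulating Batteries with Randomly Arriving Deferrable Loads

Claude

*Autonomous unpublished manuscript*

## Asymptotically Exact Reliability Trade-offs and an Online Scheduling Policy

*Abstract*—We determine how large a battery a large population of randomly arriving deferrable loads can promise at a given reliability. The loads belong to finitely many types. The charge and discharge rates must lie below an explicit threshold, which for identical loads excludes only the extreme rates. We construct a policy that knows neither future arrivals nor the future signal, and that nearly matches a scheduler who knows both. For Poisson arrivals of intensity $\lambda$ and a service period $H$ subexponential in $\lambda$, the two volumes differ by $O(\log^2(\lambda H)/\lambda)$ with probability $1-O(1/H)$. When $1\ll\log(H/\varepsilon)\ll\lambda$, the largest volume with failure probability $\varepsilon$ is $\lambda c_0-(1+o(1))\sqrt{2v\lambda\log(H/\varepsilon)}$, with $c_0$ and $v$ in closed form. For volumes per unit intensity slightly below $c_0$, we find the exact exponent of the failure probability.

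## I. INTRODUCTION

An aggregator that sells flexible demand as storage promises a volume, a charge rate and a discharge rate. It makes this promise before it knows which loads will connect, so it must keep a margin. The margin depends on the required reliability and on the scheduling policy.

Madjidian, Roozbehani and Dahleh [1] (see also [2], [3]) formalized battery emulation for a deterministic fluid of identical loads. They bounded the realizable batteries and introduced mixed-slack policies. They closed by asking for the trade-off between reliability and capacity when loads are stochastic and heterogeneous. The scheduler then faces two unknowns, the arrivals and the signal, and in general causal schedulers cannot match clairvoyant ones [4], [5].

We answer this question for large populations with finitely many load types, under an explicit bound on the battery rates. The main result, Theorem 1, is deterministic. On every sufficiently uniform arrival pattern, a new *tilted* mixed-slack policy attains an upper bound that holds even for clairvoyant schedulers, up to a small error and to effects at the ends of the service period. For stationary Poisson arrivals this gives the sharp square-root margin (Theorem 2) and, near the fluid capacity, the exact failure exponent (Theorem 3). The tilt matters: the policy prescribed in [1] needs a strictly larger margin (Proposition 3). We do not determine the exponent for small volumes, and the required degree of uniformity is not made explicit.

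Battery models for known load collections appear in [6]–[8]. The closest work on random populations that we know of is [9], which gives confidence sets for the aggregate flexibility of independently sampled vehicles. There, a profile counts as feasible if it can be scheduled once the profile and the population are both known. Here, scheduling is online and the guarantees have matching converses. Our necessary condition is an instance of the flow-cut conditions of preemptive scheduling [10]. Our policy builds on the equilibrium allocations of [1] and on the optimality of longest-time-to-go dispatch for storage fleets that only discharge [11]. Theorems 2 and 3 are modeled on dispersion and reliability results in channel coding [12], [13].

*Notation*

We write $x^+=\max(x,0)$ and $[x]_a^b=\max(a,\min(x,b))$. Units of time and power are fixed.

## II. DEFERRABLE ENERGY CONSUMPTION

Load $i$ has an arrival time $\tau_i$, a demand $E_i$, a period $T_i$ and a power *rating* $P_i$. Put
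$$A_i=E_i/P_i>0,\qquad B_i=T_i-A_i>0,\qquad \rho_i=A_i/T_i .$$
The load is *active* on $[\tau_i,\tau_i+T_i)$. There it draws $P_iu_i(t)$, where $0\le u_i\le1$ and $\int u_i=A_i$. Its age is $\sigma_i(t)=[t-\tau_i]_0^{T_i}$. Its *charge slack* is $z_i(t)=A_i-\int_{\tau_i}^tu_i$, and its *discharge slack* is $T_i-\sigma_i-z_i$.

Nominal consumption means $u_i=\rho_i$. As in [1], the baseline is the nominal consumption of the loads that are present, $b(t)=\sum_{\rm active}P_i\rho_i$. A schedule *tracks* a signal $w$ if it meets all load requirements and
$$\sum_{\rm active}P_iu_i(t)=b(t)+w(t)\quad\text{for almost all }t\le H. \tag{1}$$
Signals vanish before time $0$. Consumption is nominal until a finite initialization phase that ends at time $0$. Hence (1) is equivalent to
$$\sum_{\rm active}P_i\,(A_i-\rho_i\sigma_i-z_i)=\chi(t):=\int_{-\infty}^tw. \tag{2}$$

There are finitely many types $j$, with parameters $A_j,B_j,P_j$. Type $j$ has mean arrival rate $\lambda\nu_j>0$. We normalize $\sum_j\nu_jP_j=1$ and write $\langle f\rangle=\sum_j\nu_jP_jf_j$. By *Poisson arrivals* we mean independent stationary Poisson processes with these rates.

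## III. BATTERY EMULATION

Fix $\alpha,\beta>0$, and let the discharge and charge rates be $\underline W=\lambda\alpha$ and $\overline W=\lambda\beta$. The battery $\mathbb B(C)$ is the set of piecewise constant signals on $[0,H]$ with
$$-\underline W\le w\le\overline W,\qquad |\chi|\le C/2 .$$

*Definition 1 (Realized volume):* A policy is *online* if its decisions at time $t$ depend only on the signal and the arrivals up to time $t$. For a given arrival pattern, $C^\mu$ is the supremum of the $C$ for which the policy $\mu$ tracks every $w\in\mathbb B(C)$. The *clairvoyant volume* $C^\star\ge C^\mu$ is the supremum of the $C$ for which every $w\in\mathbb B(C)$ is tracked by some schedule.

*Definition 2 (Reliable volume):* For random arrivals, $C^\mu(\varepsilon)=\sup\{C:\Pr(C^\mu<C)\le\varepsilon\}$. We define $C^\star(\varepsilon)$ in the same way.

Thus probability enters only through the arrivals, and the signal is worst-case. Set
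$$\eta=\frac{\alpha}{\alpha+\beta},\qquad \ell_0=(1-\eta)\alpha=\eta\beta,\qquad D_j=(1-\eta)A_j+\eta B_j,$$
$$S=\max_jD_j,\qquad h=\min_j\min\{(1-\eta)A_j,\ \eta B_j\}.$$
Throughout, we assume:

$\mathcal A$: $\ \ell_0<h\,\langle D-2h\rangle/(S-2h)$, where $0/0=1$.

The right side is positive and depends on the rates only through their ratio. So every population satisfies $\mathcal A$ below an explicit rate threshold. Assumption $\mathcal A$ implies $\ell_0<h$, that is, $\alpha<A_j$ and $\beta<B_j$ for all $j$. For identical loads it says exactly that the normalized rates $\underline w=\alpha/A$ and $\overline w=\beta/B$ of [1] are less than one.

*Remark 1 (Mirror symmetry):* Replacing $u_i$ by $1-u_i$ and $w$ by $-w$ gives a problem of the same form. It exchanges $A$ with $B$, $\alpha$ with $\beta$, $\eta$ with $1-\eta$, and the two slacks. It preserves $\ell_0$, $D_j$ and $h$. ▽

## IV. LIMITS ON RELIABLE CAPACITY

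We test the loads with a signal that fills the battery and then alternates rapidly between the extreme rates on $[t,t+L]$. Let $\varphi_i(\sigma)=\min\{(1-\rho_i)\sigma,\ \rho_i(T_i-\sigma)\}$ and
$$G^+(t,L)=2\sum_iP_i\,\varphi_i\big((1-\eta)\sigma_i(t)+\eta\,\sigma_i(t+L)\big)-2\lambda\ell_0L. \tag{3}$$
Let $G^-$ be the mirror image of $G^+$.

*Proposition 1:* Suppose that $C>0$ and that every signal in $\mathbb B(C)$ is tracked by some schedule. Then $C\le G^\pm(t,L)$ whenever $C/(2\min(\overline W,\underline W))\le t\le t+L\le H$. ▽

Put $L_0=\alpha+\beta$ and $L_1=h/(\eta(1-\eta))>L_0$. For $0\le L\le L_1$, let $k_{j,L}$ equal $1/\eta$ on $[0,\eta L]$, equal $1/(1-\eta)$ on $[T_j-(1-\eta)L,T_j]$, and equal $1$ in between. Define
$$\Psi_L(\vartheta)=\sum_j\nu_j\int_0^{T_j}\big(1-e^{-2\vartheta P_j\varphi_j(\sigma)}\big)k_{j,L}(\sigma)\,d\sigma-2\vartheta\ell_0L,$$
$$c_0=\langle AB\rangle-\alpha\beta,\qquad v=\frac43\Big\langle \frac{P}{T^2}\big(A^2B^2T+\alpha\beta(\alpha B^2+\beta A^2)\big)\Big\rangle. \tag{4}$$

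*Proposition 2:* For Poisson arrivals and $0\le L\le L_1$, we have $\mathbb E\,e^{-\vartheta G^\pm(t,L)}=e^{-\lambda\Psi_L(\vartheta)}$. Moreover,
$$\mathbb E\,G^\pm(t,L)=\lambda c_0+\lambda\eta(1-\eta)(L-L_0)^2,\qquad \operatorname{Var}G^\pm(t,L_0)=\lambda v. \tag{5}$$
▽

These limits hold even with perfect foresight. We show next that an online policy nearly attains them.

## V. SCHEDULING AND REALIZABLE BATTERIES

The policy $\mu^\eta$ of [1] ranks loads by a mixture of their two slacks, with the fixed weight $\eta$. We lower the weight to $\kappa=\eta-\xi$ when the battery is nearly full, and raise it to $\eta+\xi$ when it is nearly empty. The *tilt* $\xi>0$ is a small constant.

By $\mathcal A$, we can choose $\ell_0<\ell_1<\ell_2<h$ with
$$\ell_2\,\langle D-2\ell_2\rangle/(S-2\ell_2)>\ell_0. \tag{6}$$
For $s\in\mathbb R$, let
$$F_j(\sigma,s)=\begin{cases}s-\kappa(\sigma-A_j),& s\le\ell_2,\\ T_j-\sigma-(S-s)+(1-\eta-\xi)(\sigma-B_j),& s\ge S-\ell_2,\end{cases}$$
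and interpolate affinely in $s$ between the two cases. The *profile at level $s$* assigns to a load of type $j$ and age $\sigma$ the charge slack
$$Z_j(\sigma,s)=\big[F_j(\sigma,s)\big]_{(A_j-\sigma)^+}^{\min(A_j,\,T_j-\sigma)}. \tag{7}$$
Let $Y(t,s)$ be the left side of (2) on this profile. For identical loads and $\xi=0$, the profiles are the equilibrium allocations of $\mu^\eta$.

Let $m_i=\tau_i+A_i$ be the earliest time at which load $i$ can finish. We call the load *finished* if $z_i=0$, *fresh* if $z_i=m_i-t>0$, and *delayed* otherwise. Its *index* is
$$\zeta_i(t)=z_i(t)+\kappa(t-m_i).$$

*Definition 3 (Tilted mixed-slack policy):* The policy $\hat\mu$ has three modes.

1. In *profile mode*, the loads follow the profile at the level $s(t)$ that solves $Y(t,s(t))=\chi(t)$.
2. *Full mode* starts when $s(t)$ reaches $\ell_1$. The power $b+w$ goes to the active unfinished loads in decreasing order of index, and tied loads receive equal $u_i$. Profile mode resumes when a delayed load reaches index $\ell_2$.
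3. *Empty mode* starts when $s(t)$ reaches $S-\ell_1$. It is the mirror image of full mode.

The policy initializes on an interval $[-H_0,0]$ by running profile mode with $F_j$ replaced by
$$F_j^r=rF_j+(1-r)(A_j-\rho_j\sigma+s-S/2),\qquad r=1+t/H_0,$$
and with mode changes disabled.

This policy is online and does not use $C$, $H$ or $\varepsilon$. To state its guarantee, let $N_j(I)$ count the type-$j$ arrivals in an interval $I$. Given constants $\gamma$ and $K$, define
$$\Delta=\max_j\ \sup_{I\subset[-K,H+K]}\Big(\big|N_j(I)-\lambda\nu_j|I|\big|-\gamma\lambda\nu_j|I|\Big).$$
Periodic arrivals have $\Delta\le1$, and Poisson arrivals typically have $\Delta=O(\log(\lambda H))$. Let $G(t)$ be the minimum of $G^\pm(t,L)$ over both signs and $0\le L\le L_1$.

*Theorem 1:* Suppose $\mathcal A$ holds. There are positive constants $\xi,H_0,\gamma,K$, depending only on the types, $\nu$, $\alpha$ and $\beta$, with the following property. For all $\lambda$, all $H\ge2K$ and every arrival pattern with $\Delta\le\gamma\lambda$,
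$$\min_{0\le t\le H}G(t)-\frac{K\Delta^2}{\lambda}\ \le\ C^{\hat\mu}\ \le\ C^\star\ \le\min_{K\le t\le H-K}G(t). \tag{8}$$
▽

In the rest of this section $\mathcal A$ holds, arrivals are Poisson, and $\lambda\to\infty$. The period $H$ may depend on $\lambda$. It exceeds a sufficiently large constant and satisfies $\log H=o(\lambda)$.

*Corollary 1:* With probability $1-O(1/H)$,
$$C^\star-C^{\hat\mu}=O\big(\log^2(\lambda H)/\lambda\big).$$
▽

If $H$ grows as a power of $\lambda$, knowing the entire future is therefore typically worth a vanishing fraction of the energy of one load.

*Theorem 2:* Let $\varepsilon\le1/2$, and suppose that $\Lambda=\log(H/\varepsilon)$ satisfies $\Lambda\to\infty$ and $\Lambda=o(\lambda)$. Then both $C^{\hat\mu}(\varepsilon)$ and $C^\star(\varepsilon)$ equal
$$\lambda c_0-(1+o(1))\sqrt{2v\lambda\Lambda}.$$
▽

For identical loads, let $N$ be the mean number of active loads, and normalize the volume as in [1]. Theorem 2 then reads
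$$\frac{C^{\hat\mu}(\varepsilon)}{NE(1-\rho)}=1-\overline w\,\underline w-(1+o(1))\sqrt{\frac{8\Lambda}{3N}\Big(1+\overline w\,\underline w\big(\rho\,\overline w+(1-\rho)\,\underline w\big)\Big)}. \tag{9}$$
The leading term is the volume shown to be achievable for a fluid in [1, Theorem 2].

*Theorem 3:* There is $c_1\in(0,c_0)$ such that, for every $c\in(c_1,c_0)$, both $\Pr(C^{\hat\mu}<\lambda c)$ and $\Pr(C^\star<\lambda c)$ equal $e^{-\lambda(I(c)+o(1))}$, where
$$I(c)=\inf_{0\le L\le L_1}\ \sup_{\vartheta\ge0}\ \big(\Psi_L(\vartheta)-\vartheta c\big).$$
▽

Without the tilt, the margin in Theorem 2 is not attained.

*Proposition 3:* Let the loads be identical, and let $\mu^\eta$ start from its equilibrium allocation. Under the conditions of Theorem 2,
$$C^{\mu^\eta}(\varepsilon)\le\lambda c_0-(1+o(1))\sqrt{2v'\lambda\Lambda},$$
where
$$v'=v+\frac{4P}{3T^2}\,\alpha A(\alpha+\beta)\big(3T(B-\beta)+\beta B\big)>v.$$
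The bound also holds with the mirror image of $v'$. ▽

## VI. NUMERICAL EXAMPLE

Take the vehicles of [1], with $E=60$ kWh, $T=10$ h and $P=18$ kW. Let $N=10^4$, $\overline W=60$ MW and $\underline W=30$ MW, so that $\overline w=\underline w=1/2$. The fluid volume is 300 MWh.

For $\Lambda=10$, the leading term of the margin in (9) is 22 MWh. The mirrored $v'$ equals $19v/9$, so the corresponding margin for $\mu^\eta$ is at least 31 MWh. To leading order, $\mu^\eta$ needs more than twice as many vehicles to reach the same relative margin. These figures evaluate asymptotic formulas and are not finite-size guarantees.

To illustrate $\mathcal A$ for a mixed population, take two types with equal $\nu_jP_j$ and with $(A,B)=(2,4)$ h and $(4,8)$ h. For equal charge and discharge rates, $\mathcal A$ becomes $\alpha<1.25$ h. This permits rates up to 41% of the mean baseline.

## VII. SUMMARY

Under $\mathcal A$ and for nearly uniform arrivals, the volume that deferrable loads can offer is governed by rapid alternation at full and at empty charge. An online policy with a state-dependent slack weight nearly attains the resulting bound on each arrival pattern. For Poisson arrivals this determines the square-root margin and the failure exponent near capacity. The exponent at small volumes, mixed populations beyond $\mathcal A$, and strongly time-varying arrival rates are not settled here.

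## APPENDIX

We begin with four lemmas. In Lemmas 1–3 we assume $\Delta\le\gamma\lambda$, and implied constants do not depend on $\xi,\gamma,H_0,\lambda,H$ or $C$. We first take $\xi$ small, so that in particular
$$\ell_2<\min_j\min\{(1-\kappa)A_j,\ \kappa B_j\}. \tag{10}$$
We then take $\gamma\le\xi/8$ small and $H_0$ large.

If $f$ has bounded variation and support of bounded length in $[-K,H+K]$, integration by parts gives
$$\sum_{i\text{ of type }j}f(\tau_i)=\lambda\Big(\nu_j\int f+O(\gamma)\Big). \tag{11}$$
Let $n(t,m)$ be the total rating of the loads with $\tau_i\le t$ and $m_i>m$. For type $j$, these loads arrive in $(m-A_j,t]$. Since $b=\lambda(\langle A\rangle+O(\gamma))$, we have $b>\underline W$ and
$$b(t)-n(t,m)=\lambda\big(m-t+O(\gamma)\big)\quad\text{for }t\in M(m), \tag{12}$$
where $M(m)=[m-\min_jA_j,\ m+\min_jB_j]$.

*Lemma 1:* Profile mode tracks any $w\in[-\underline W,\overline W]$ while $s\in[\ell_1,S-\ell_1]$. The initialization is feasible and ends with $s(0)\in(\ell_1,S-\ell_1)$.

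*Proof:* At $\xi=0$ we have $F_j=l_j(s)-\eta(\sigma-A_j)$. Here $l_j(0)=0$, $l_j(S)=D_j$, and the slope $l_j'$ is $(D_j-2\ell_2)/(S-2\ell_2)$ on $(\ell_2,S-\ell_2)$ and $1$ elsewhere. Intersecting this line with the bounds in (7) shows that the unsaturated ages form an interval of length $g_j/(\eta(1-\eta))$, where
$$g_j=\min\{l_j,\ (1-\eta)A_j,\ \eta B_j,\ D_j-l_j\}.$$
By (6), there is $\delta>0$ such that $(1-\delta)\langle l'g\rangle\ge\ell_0+\delta$ on a neighborhood of $[\ell_1,S-\ell_1]$. The tilt changes $F_j$, its derivatives and the length above by $O(\xi)$.

Let $s$ move at a speed $\omega$ between $\omega_1=-(1-\delta)(1-\eta)$ and $\omega_2=(1-\delta)\eta$. Unsaturated loads then have $u_i=\eta-\omega l_j'+O(\xi)\in(0,1)$, and saturated loads have $u_i\in\{0,1\}$. So the motion is feasible. Since $\int_0^{T_j}(\rho_j+\partial_\sigma Z_j)\,d\sigma=0$, equation (11) gives
$$\frac{d}{dt}Y=\lambda\Big(-\frac{\omega\langle l'g\rangle}{\eta(1-\eta)}+O(\xi)\Big).$$
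This exceeds $\overline W$ at $\omega_1$ and is below $-\underline W$ at $\omega_2$. Also, $Y$ is continuous and strictly decreasing in $s$ on this range. Hence the solution of $Y=\chi$ continues uniquely, with speed in $[\omega_1,\omega_2]$.

For the initialization, note that $r=0$, $s=S/2$ is the nominal allocation. By (11), $Y=\lambda(\bar Y(r,s)+O(\gamma))$, where $\bar Y$ replaces sums by integrals. The slopes $\partial_\sigma F_j^r$ stay in a compact subset of $(-1,0)$, and $\partial_sF_j^r$ lies between positive constants.

Type $j$ has unsaturated ages exactly when $F_j^r(A_j,s)>0$ and $F_j^r(B_j,s)<A_j$. At $s=S/2$ this holds for $r=0$ and $r=1$, hence for all $r$. If no type has unsaturated ages, monotonicity in $s$ therefore puts all types on the same bound in (7), and $|\bar Y|=\langle AB\rangle/2$. This is the case for all large $|s|$. By compactness, the total unsaturated length is bounded below wherever $|\bar Y|$ is small.

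We can now repeat the first argument with $w=0$ and small fixed speeds $\pm\omega$. The error terms are $O(\gamma+1/H_0)$, so the initialization is feasible. Finally, (10) gives $\bar Y(1,\ell_1)=\langle AB\rangle/2-\ell_1^2/(2\kappa(1-\kappa))>0$. Thus $s(0)>\ell_1$, and by symmetry $s(0)<S-\ell_1$. ∎

We turn to full mode. For bookkeeping, a load that has not arrived is treated as fresh, with $z_i=m_i-t$ and $u_i=1$, although it draws no power. By (10), its index exceeds $\ell_2$. Departed loads are finished. For every load, $\dot\zeta_i=\kappa-u_i$ and
$$\zeta_i\ge V_i:=\max\{(1-\kappa)(m_i-t),\ \kappa(t-m_i)\},$$
with equality unless the load is delayed. By (10), the profile at a level $s\le\ell_2$ is the state $\zeta_i=\max(V_i,s)$.

Powers change only at jumps of $w$, arrivals, departures, completions and mergers of indices. They are therefore piecewise constant. Let $Q(t)$ be the total rating of the active unfinished loads. An *alarm* occurs at the first time in full mode at which $Q<b+\overline W$.

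*Lemma 2:* Until an alarm, full mode tracks the signal and has the following properties.

(a) Delayed loads have index at most $\ell_2$. Fresh loads with index above $\ell_2$ have $u_i=1$.

(b) Ties between unfinished loads persist. If $m_i\le m_k$, then $z_k-z_i\le m_k-m_i$. If in addition $i$ is unfinished, then so is $k$, and $\zeta_i\le\zeta_k$.

(c) Every index is at least $\ell_0-O(\xi)$.

(d) If the mode ends, it ends on the profile at level $\ell_2$.

*Proof:* Before an alarm $0\le b+w\le Q$, so the power can be allocated.

Consider an active fresh load whose index exceeds those of all delayed loads. The loads ranked at least as high are fresh and have $m_k\ge m_i$. By (12), their total rating is below $b-\underline W$ once $m_i-t\ge\alpha+O(\gamma)$. Hence such a load can have $u_i<1$ only if
$$\zeta_i\le\ell_0+O(\xi). \tag{13}$$
Together with the rule for ending the mode, this gives (a). A delayed load has idled for a time $X_i=z_i+t-m_i$, and $\kappa X_i\le\zeta_i\le\ell_2<\kappa B_i$. So no deadline is missed.

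The inequalities in (b) hold when the mode starts. By the priority rule and (a), $u$ is a nondecreasing function of the index among unfinished loads. Their indices are continuous, so ties persist and indices cannot cross. If $m_i\le m_k$ and $\zeta_i\le\zeta_k$, then $z_i\le z_k$, so $k$ does not finish first. It follows that $u_i\le u_k$ at all times, and $z_k-z_i$ does not increase. This proves (b).

By (b), the unfinished loads are those with $m_i\ge m^-$, where $m^-$ is their smallest $m_i$. Every index is at least $\kappa(t-m^-)$. Since $Q\ge b+\overline W$, equation (12) gives $t-m^-\ge\beta-O(\gamma)$. This proves (c), and shows that some load is delayed.

For (d), let $\zeta^-$ be the smallest index of any load and $\zeta^+$ the largest index of a delayed load. Let $u^\pm$ be the values of $u$ for loads attaining them. The spread $\zeta^+-\zeta^-$ starts at zero and has derivative $u^--u^+$ almost everywhere. When the spread is positive, the priority rule gives $u^-=0$ or $u^+=1$. So it can increase only by a jump of $\zeta^+$, to a value satisfying (13). By (c), the spread is always $O(\xi)$.

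Suppose now that $\zeta^-\ge\ell_1$. Then no upward jump occurs. We claim that a positive spread decreases at a rate bounded below independently of $\xi$. Below, $a>0$ is a constant independent of $\xi$, and we use $Q=O(\lambda)$.

- If $u^+<1$, then $u^-=0$. The loads ranked above $\zeta^+$ are fresh, with $m_i-t>\ell_1/(1-\kappa)$. By (12), they draw at most $b-\underline W-a\lambda$. The loads at $\zeta^+$ receive the rest, so $u^+$ is bounded away from zero.
- If $u^+=1$ and $u^->0$, all unused rating belongs to the loads at $\zeta^-$. Every load with $m_i>t-\ell_1/\kappa$ is unfinished, so (12) gives $Q\ge b+\overline W+a\lambda$. Hence $1-u^-$ is bounded away from zero.

In the remaining case the rate is $1$, which proves the claim.

When $\zeta^+$ reaches $\ell_2$, we have $\zeta^-\ge\ell_2-O(\xi)$. Since $\zeta^-$ started at $\ell_1$ and grows at rate at most $1$, it has been at least $\ell_1$ for the preceding $\ell_2-\ell_1-O(\xi)$ time units. For small $\xi$, the spread has therefore vanished, and $\zeta_i=\max(V_i,\ell_2)$ for all $i$. ∎

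The next lemma is where the tilt is needed.

*Lemma 3:* If $w\in\mathbb B(C)$ causes an alarm, then
$$C\ge G^+(t_0,L)-O\big(\Delta^2/(\xi\lambda)\big)$$
for some $t_0\in[0,H]$ and $L\in[0,L_1]$.

*Proof:* Let the current full mode start at $t_s$, and let the alarm occur at $t_*$.

*Step 1: Splitting the loads.* Let $\mathcal T$ be the set of unfinished loads of smallest index at $t_*$. By Lemma 2(b), it consists of all loads with $m_i\in[m^-,m]$, where $m^-$ and $m$ are the extreme values of $m_i$ in $\mathcal T$. By Lemma 2(c) and continuity, the loads with $m_i\in[t_*-\beta/2,t_*)$ are delayed, and such loads exist by (11). So the common index in $\mathcal T$ is at most $\ell_2$. Since $\zeta_i\ge V_i$, we get
$$-\ell_2/(1-\kappa)\le t_*-m\le\ell_2/\kappa. \tag{14}$$
In particular, $t_*\in M:=M(m)$.

Call a load *old* if $m_i\le m$, and *young* otherwise. At $t_*$, young loads rank strictly above $\mathcal T$. Ties persist, so throughout $[t_s,t_*]$ they rank strictly above a load with $m_i=m$, and hence above every unfinished old load. In particular, they are fresh at $t_s$. The old loads together draw
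$$(q+w)^+,\qquad\text{where } q(t)=b(t)-n(t,m).$$

On $M$, all old loads have arrived and no young load has departed. There $q$ is a nonincreasing step function. It drops by $P_i(1-\rho_i)$ at an arrival and by $P_i\rho_i$ at a departure.

Let $t'$ and $t_1$ be the first times in $M$ at which $q\le\underline W$ and $q\le-\overline W$, respectively. By (12), $t'=m-\alpha+O(\gamma)$ and $t_1=m+\beta+O(\gamma)$. The alarm condition says that
$$q(t_*)+\overline W>\sum_{i\in\mathcal T}P_i, \tag{15}$$
so $t_*<t_1$. Put $t_0=[t']_{t_s}^{t_*}\in M$ and $L=t_1-t_0$. By (14), $L\le\ell_2/\eta+\ell_2/(1-\eta)<L_1$.

The young loads are still fresh at $t_0$. Indeed, at a time in $[t_s,t_0)$ that precedes $M$, their indices exceed $\ell_2$ and Lemma 2(a) applies. At a time in $[t_s,t_0)\cap M$, we have $q+w>0$.

*Step 2: The energy left in the old loads.* Let $R=\sum_{\rm old}P_iz_i$ and
$$U=\sum_{\rm young}P_i(1-\rho_i)\sigma_i+\sum_{\rm old}P_i\rho_i(T_i-\sigma_i).$$
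Then $\dot U=-q$ on $M$, and (2) gives $R(t_0)=U(t_0)-\chi(t_0)$.

On $[t_0,t_*)$, the function $\theta=(q+\overline W)/(\overline W+\underline W)$ is nonincreasing and lies in $[0,1]$. Convexity in $w$ gives
$$(q+w)^+\le\theta\,(w+\underline W)=\theta w+\eta(q+\overline W).$$
By the second mean value theorem, $\int_{t_0}^{t_*}\theta w\le C/2-\chi(t_0)$. Therefore
$$R(t_*)\ge U(t_0)-\frac C2-\eta\int_{t_0}^{t_*}(q+\overline W).$$
Each $\varphi_i$ is the minimum of the two linear functions that appear in $U$. Hence
$$U(t_0)-\eta\int_{t_0}^{t_1}(q+\overline W)=(1-\eta)U(t_0)+\eta U(t_1)-\lambda\ell_0L\ge\tfrac12G^+(t_0,L).$$
Combining the last two displays yields
$$\tfrac12\big(G^+(t_0,L)-C\big)\le R(t_*)-\eta\int_{t_*}^{t_1}(q+\overline W). \tag{16}$$

*Step 3: Using the tilt.* Let $d=m-m^-$. By the definition of $\Delta$, the loads whose $m_i$ lie in an interval of length $x$ have total rating within $\gamma\lambda x+O(\Delta)$ of $\lambda x$. So some finished load has $m_i\ge m^--O(\Delta/\lambda)$. By Lemma 2(b) and the equality of the indices in $\mathcal T$,
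$$z_i(t_*)=\kappa(m_i-m^-)+O(\Delta/\lambda)\quad\text{for } i\in\mathcal T.$$
All other old loads are finished. Summing over $\mathcal T$ gives
$$R(t_*)\le\tfrac12\kappa(1+\gamma)\lambda d^2+O(\Delta d+\Delta^2/\lambda).$$

Over a time $x$, the function $q$ drops by at most $(1+\gamma)\lambda x+O(\Delta)$, because $\langle1-\rho\rangle+\langle\rho\rangle=1$. With (15), this gives
$$q(t_*+x)+\overline W\ge(1-\gamma)\lambda d-(1+\gamma)\lambda x-O(\Delta)$$
for $0\le x\le t_1-t_*$. The left side is positive before $t_1$ and nonpositive at $t_1$. Its integral is therefore at least the area under the positive part of the right side:
$$\int_{t_*}^{t_1}(q+\overline W)\ge\tfrac12(1-3\gamma)\lambda d^2-O(\Delta d).$$
Now $\eta(1-3\gamma)-\kappa(1+\gamma)\ge\xi-4\gamma\ge\xi/2$. So the right side of (16) is at most
$$-\tfrac14\xi\lambda d^2+O(\Delta d+\Delta^2/\lambda)\le O\big(\Delta^2/(\xi\lambda)\big).$$
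∎

From here on, constants may depend on $\xi$, $\gamma$ and $H_0$.

*Lemma 4:* Let $\lambda,H\ge2$, and let type $j$ arrive as a Poisson process with intensity between $(1-\gamma/2)\lambda\nu_j$ and $\lambda\nu_j$. Then $\Pr(\Delta>x)\le K_1\lambda He^{-x/K_1}$ for a constant $K_1$.

*Proof:* Fix a left endpoint, and let $N(y)$ count the type-$j$ arrivals in the next $y$ time units. For a small constant $\vartheta>0$, both $e^{\vartheta(N(y)-(1+\gamma)\lambda\nu_jy)}$ and $e^{\vartheta((1-\gamma)\lambda\nu_jy-N(y))}$ are supermartingales. Each ever exceeds $e^{\vartheta x}$ with probability at most $e^{-\vartheta x}$.

Round left endpoints to a grid of mesh $1/\lambda$, downward for excesses and upward for deficits. This reduces the deviation by at most $O(1)$. A union bound over the $O(\lambda H)$ grid points completes the proof. ∎

We also use the Gärtner–Ellis theorem [14, Theorem 2.3.6]. Suppose that $a_n\to\infty$ and that $a_n^{-1}\log\mathbb Ee^{a_n\vartheta X_n}$ converges, for all real $\vartheta$, to a finite differentiable function. Then $X_n$ satisfies the large deviation principle with speed $a_n$, and the rate function is the Legendre transform of the limit.

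### A. Proof of Proposition 1

Take a signal with $\chi(t)=C/2$. Divide $[t,t+L]$ into $n$ equal cycles. In each, let $w=-\underline W$ for a fraction $1-\eta$ of the cycle and then $w=\overline W$. Each cycle returns $\chi$ to $C/2$, so $w\in\mathbb B(C)$ for large $n$.

Let $\mathcal S$ consist of $(-\infty,t]$ and the charging phases. Then $\int_{\mathcal S}w=C/2+\lambda\ell_0L$. A load that is active for a total time $x_i$ within $\mathcal S$ exceeds its nominal consumption there by at most
$$P_i\big(\min(x_i,A_i)-\rho_ix_i\big)=P_i\varphi_i(x_i).$$
As $n\to\infty$, we have $x_i\to(1-\eta)\sigma_i(t)+\eta\sigma_i(t+L)$. Integrating (1) over $\mathcal S$ gives $C\le G^+(t,L)$. The bound with $G^-$ follows by symmetry.

### B. Proof of Proposition 2

For $L\le L_1$ we have $\eta L\le A_j$ and $(1-\eta)L\le B_j$. As $\tau_i$ ranges over $[t-T_j,t+L]$ with Lebesgue measure, the argument of $\varphi_i$ in (3) has density $k_{j,L}$. The Laplace functional of the Poisson process gives the first claim. Direct integration gives
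$$\int\varphi_jk_{j,L}=\frac{A_jB_j+\eta(1-\eta)L^2}{2},\qquad \int\varphi_j^2k_{j,L_0}=\frac{A_j^2B_j^2T_j+\alpha\beta(\alpha B_j^2+\beta A_j^2)}{3T_j^2}.$$
Since $\ell_0=\eta(1-\eta)L_0$ and $\ell_0L_0=\alpha\beta$, we obtain (5). Mirroring replaces $\sigma$ by $T_j-\sigma$ in both $\varphi_j$ and $k_{j,L}$, so $G^-(t,L)$ has the same law as $G^+(t,L)$.

### C. Proof of Theorem 1 (and Corollary 1)

By Lemmas 1 and 2 and their mirror images, $\hat\mu$ tracks the signal unless an alarm occurs. Mode changes do not accumulate, since each full or empty mode lasts at least $\ell_2-\ell_1$. By Lemma 3 and its mirror image, no alarm occurs if $C$ is below the left side of (8) and $K$ is large. This proves the first inequality.

By (11) and the mean computed in Proposition 2, $G(t)=\lambda(c_0+O(\gamma))>0$. For large $K$ and $t\in[K,H-K]$, Proposition 1 then excludes all volumes slightly above $G(t)$, and hence all larger ones. This proves the last inequality.

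For the corollary, Lemma 4 gives $\Delta=O(\log(\lambda H))\le\gamma\lambda$ with probability at least $1-1/H$. The process $G$ is stationary and has bounded range of dependence. Thus $[K,H-K]$ contains a number of translates of $[0,K]$ proportional to $H$ whose minima, together with the minimum over $[0,K]$, are independent and identically distributed. The minimum over $[0,K]$ is strictly the smallest with probability $O(1/H)$. The same holds for $[H-K,H]$. Outside these events the two minima in (8) coincide.

### D. Proof of Theorem 2

*Converse.* Let $C=\lambda c_0-a\sqrt{2v\lambda\Lambda}$ with $0<a<1$. By Proposition 2,
$$\log\mathbb Ee^{\vartheta(G^+(t,L_0)-\lambda c_0)}=\lambda v\vartheta^2/2+O(\lambda|\vartheta|^3)\quad\text{as }\vartheta\to0.$$
The Gärtner–Ellis theorem with speed $\Lambda$ gives $p:=\Pr(G^+(t,L_0)<C)=e^{-(a^2+o(1))\Lambda}$.

Proposition 1 applies at $n$ times $t$ at which these variables are independent, where $n$ is proportional to $H$. Hence $\Pr(C^\star<C)\ge1-e^{-np}$. Since $np/\varepsilon\to\infty$ and $\varepsilon\le1/2$, this eventually exceeds $3\varepsilon/2$.

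*Achievability.* Let $\Gamma$ be the supremum of $|N_j(I)-\lambda\nu_j|I||$ over all types and all intervals $I\subset[-K,H+K]$ of length at most one. The exponential maximal inequality on unit blocks gives $\Pr(\Gamma>x)\le O(H)e^{-x^2/(K_2\lambda)}$ for $x\le\lambda$ and a constant $K_2$. With Lemma 4, there is therefore an event $\Omega$ of probability at least $1-\varepsilon/2$ on which
$$\Delta=O(\Lambda+\log\lambda),\qquad\Gamma=O(\sqrt{\lambda\Lambda}).$$
On $\Omega$, Theorem 1 applies, and $\Delta^2/\lambda=o(\sqrt{\lambda\Lambda})$.

Each summand in (3) is a continuous piecewise linear function of $\tau_i$. Its slopes are fixed, and its breakpoints are Lipschitz in $(t,L)$. Integration by parts shows that $G^\pm-\mathbb EG^\pm$ is $O(\Gamma)$-Lipschitz in $(t,L)$. Let $\hat t$ be the point nearest to $t$ on a grid of mesh $1/\Lambda$. By (5), on $\Omega$,
$$\begin{aligned}G^\pm(t,L)&\ge G^\pm(\hat t,L_0)+\lambda\eta(1-\eta)(L-L_0)^2-O\big(\Gamma|L-L_0|+\Gamma/\Lambda\big)\\ &\ge G^\pm(\hat t,L_0)-o(\sqrt{\lambda\Lambda}).\end{aligned}$$

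Since $1-e^{-y}\ge y-y^2/2$ for $y\ge0$, we have $\Psi_{L_0}(\vartheta)\ge\vartheta c_0-v\vartheta^2/2$ for $\vartheta\ge0$. Chernoff's bound gives
$$\Pr\big(G^\pm(\hat t,L_0)\le\lambda c_0-a\sqrt{2v\lambda\Lambda}\big)\le e^{-a^2\Lambda}.$$
For fixed $a>1$, the sum over the $O(H\Lambda)$ grid points is $o(\varepsilon)$. By (8), $C^{\hat\mu}(\varepsilon)\ge\lambda c_0-(a+o(1))\sqrt{2v\lambda\Lambda}$. Letting $a\to1$ in both parts completes the proof.

### E. Proof of Theorem 3

Fix $L$ and a time $t$ at which Proposition 1 applies. Any $c\in(0,c_0)$ lies strictly between the essential infimum $-2\ell_0L$ and the mean of $G^+(t,L)/\lambda$. The Gärtner–Ellis theorem therefore gives
$$\Pr(C^\star<\lambda c)\ge\Pr\big(G^+(t,L)<\lambda c\big)=\exp\Big(-\lambda\sup_{\vartheta\ge0}\big(\Psi_L(\vartheta)-\vartheta c\big)+o(\lambda)\Big).$$
Optimizing over $L$ gives the lower bound.

For the upper bound, suppose that $\Delta\le\gamma\lambda$ and $C^{\hat\mu}<\lambda c$. Then $G^\pm$ is $O(\lambda)$-Lipschitz. By (8), one of the $O(\lambda^2H)$ points $(t,L)$ of a grid of mesh $1/\lambda$ satisfies
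$$G^\pm(t,L)\le\lambda c+K_3(\Delta+1)$$
for one of the signs, where $K_3$ is a constant. For a fixed point and sign, and any $\vartheta\ge0$, this event has probability at most
$$\mathbb E\,e^{\vartheta(\lambda c-G^\pm+K_3(\Delta+1))}=e^{-\lambda f(\vartheta)}\,\tilde{\mathbb E}\,e^{\vartheta K_3(\Delta+1)},\qquad f(\vartheta)=\Psi_L(\vartheta)-\vartheta c.$$
Here $\tilde{\mathbb E}$ refers to the law with density proportional to $e^{-\vartheta G^\pm}$. Under it the arrivals are again Poisson, with intensities multiplied by factors between $1-O(\vartheta)$ and $1$. By Lemma 4, there is a constant $\vartheta_0>0$, independent of $c$, such that the last expectation is $O(\lambda H)$ for all $\vartheta\le\vartheta_0$.

The function $f$ is concave, $f(0)=0$, and $f''\le-a$ on $[0,\vartheta_0]$ for a constant $a>0$ independent of $L$ and $c$. If $f'(\vartheta_0)\le0$, the maximum of $f$ on $[0,\vartheta_0]$ is its maximum on $[0,\infty)$, which is at least $I(c)$. Otherwise $f(\vartheta_0)\ge a\vartheta_0^2/2$. Adding the probability that $\Delta>\gamma\lambda$, we obtain
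$$\Pr(C^{\hat\mu}<\lambda c)\le O(\lambda^3H^2)\exp\Big(-\lambda\min\big\{I(c),\ a\vartheta_0^2/2,\ \gamma/K_1\big\}\Big).$$
Taking $L=L_0$ shows that $I(c)\to0$ as $c\uparrow c_0$. So the minimum equals $I(c)$ for all $c$ sufficiently close to $c_0$.

### F. Proof of Proposition 3

Use the profiles with $\xi=0$, and let $Q(t,s)$ be the value of $Q$ on the profile at level $s$. Put
$$G'(t)=2Y(t,\ell_0)+2\alpha\big(Q(t,\ell_0)-b(t)-\overline W\big)=2P\sum_{\rm active}f(\sigma_i)-2\alpha\overline W.$$
Here $f(\sigma)=(1-\rho)(\sigma+\alpha)$ on $[0,A-\alpha]$. On $[A-\alpha,A+\beta)$ it runs linearly from $AB/T$ to $\rho(B-\beta)+(1-\rho)\alpha$. On $[A+\beta,T]$ it equals $\rho(T-\sigma-\alpha)$. Integrating $f$ and $f^2$ shows that $G'(t)$ has mean $\lambda c_0$ and variance $\lambda v'$.

Let $C=\lambda c_0-a\sqrt{2v'\lambda\Lambda}$ with $0<a<1$. Work on the event $\Omega$ of Appendix D, defined with an arbitrarily small fixed $\gamma$. Charge at rate $\overline W/2$ until $\chi=C/2-1$, and then hold $w=0$.

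For this signal, the first part of the proof of Lemma 1 applies down to level $3\ell_0/4$. Following the profile is what $\mu^\eta$ does: the unsaturated loads are tied, higher-ranked loads draw as much as they can, and lower-ranked loads draw as little. For $0\le s\le h$,
$$Y(t,s)=\frac\lambda2\Big(AB-\frac{s^2}{\eta(1-\eta)}\Big)+O(\Gamma).$$
So the level stays above $3\ell_0/4$, and $s-\ell_0=O(\sqrt{\Lambda/\lambda})$ during the hold. Counting loads gives
$$Y(t,\ell_0)-Y(t,s)=\lambda L_0(s-\ell_0)(1+O(\gamma)),$$
$$\alpha\big(Q(t,s)-Q(t,\ell_0)\big)=\lambda L_0(s-\ell_0)(1+O(\gamma))+O(\Delta).$$
Hence, for large $\lambda$,
$$2\alpha\big(Q(t,s)-b(t)-\overline W\big)=G'(t)-C+O(\gamma\sqrt{\lambda\Lambda}),$$
with an implied constant independent of $\gamma$. If this quantity is negative, the policy cannot track a short admissible pulse of height $\overline W$ at time $t$.

Choose $a'\in(a,1)$, and then $\gamma$ small. The converse argument of Appendix D, applied to $G'$ and $a'$, shows that such a time exists with probability greater than $3\varepsilon/2-\varepsilon/2=\varepsilon$. Letting $a\to1$ proves the bound. Its mirror image follows because the rule $\mu^\eta$ is preserved by the symmetry of Remark 1.
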